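# Extremal thicknesses and duality in the design of clamped beams

Claude

*Autonomous unpublished manuscript*

**2020 Mathematics Subject Classification.** 49N15, 74K10, 74P05.

**Keywords.** optimal design, deflection constraints, nonconvex duality, comparison principle, hinges.

### Abstract

We study the weight minimization of a beam of thickness $u\ge a$ under a pointwise deflection constraint. Sprekels and Tiba related extremal thicknesses of a simply supported beam to extremal loads of a convex dual problem. We establish the corresponding theorem for a clamped beam under any nonzero integrable downward load. An admissible $u\not\equiv a$ is locally extremal exactly when the load is extremal and $u=a$ on an explicit set, which is never empty. For $a>0$, extremality itself is decided by designs with two notches. For $a=0$ there is no extremal thickness, and hence no local minimizer. We also give exact dual formulas for the least weight. If the load is nonzero a.e. and the thickness has no upper bound, the least weight exceeds its value at $a=0$ by $\Gamma_*a^{3/2}+o(a^{3/2})$, with an explicit $\Gamma_*>0$.

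## 1 Introduction

The deflection $y$ of a beam of thickness $u$ under a load $f\in L^1(0,1)$ satisfies

$$(bu^3y'')''=f\quad\text{in }]0,1[,\qquad y(0)=y(1)=0, \tag{1.1}$$

together with one of the conditions

$$(bu^3y'')(0)=(bu^3y'')(1)=0, \tag{1.2}$$

$$y'(0)=y'(1)=0. \tag{1.2'}$$

Here $b>0$ is a constant. The beam is simply supported in the case (1.2) and clamped in the case (1.2'). By a *thickness* we mean a function $u\in L^\infty(0,1)$ with $u>0$ a.e. and $u^{-3}\in L^1(0,1)$. Both $y$ and the *moment* $g=bu^3y''$ belong to $W^{2,1}(0,1)$.

Given $r>0$ and $0\le a<M\le+\infty$, the design problem is

$$\operatorname{Min}\int_0^1u\,dx,\qquad a\le u\le M\ \text{ a.e.},\qquad y\ge-r\ \text{ in }[0,1]. \tag{P}$$

Sprekels and Tiba [10] associated with each thickness $u$ a convex problem in which the load is varied:

$$\operatorname{Min}\int_0^1\tilde f\,dx,\qquad \tilde f\le0\ \text{ a.e.},\qquad \tilde y\ge-r\ \text{ in }[0,1], \tag{$D_u$}$$

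where $\tilde y$ is the deflection produced by $u$ and $\tilde f$. An admissible control is called extremal if no other admissible control lies below it.

Their main result [10, Theorem 2.3] concerns the simply supported beam with $f\le0$, $f\not\equiv0$. It says that extremality of $f$ for $(D_u)$ implies extremality of $u$ for (P), and that the converse holds if $a=0$. The proof uses the monotone dependence of $y$ on $u$. For the clamped beam they left this monotonicity open [10, Remark 4 after Algorithm 3.2], replaced extremality by the requirement that the state constraint be active, and assumed that minimizers exist.

The approach was continued in [11] and [8], with existence theorems for thicknesses between positive bounds and with convexity and uniqueness in the simply supported case. For simply supported plates, see also Deckelnick, Hinze and Jordan [2].

In the engineering literature, Barnett [1] treated statically determinate beams by means of an auxiliary point load. Shield and Prager [9] and Huang [4] derived optimality criteria involving the product of the actual and the auxiliary moment. Huang applied his criterion to a uniformly loaded clamped sandwich beam, and further indeterminate beams are treated by Kanagasundaram and Karihaloo [5]. Hinges in optimal designs, and conditions for their position, are discussed by Masur [7]. We use these ideas below.

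Our main result, Theorem 3.4, characterizes the locally extremal and the extremal thicknesses of the clamped beam, for every $f\le0$, $f\not\equiv0$. The starting point is that the actual and the auxiliary moment *never* have the same pair of zeros. Consequently, every clamped beam can be made thinner in such a way that its largest deflection strictly decreases. This answers the monotonicity question of [10] in the negative for every thickness and every such load. It also shows that (P) has no local minimizer when $a=0$. For $a>0$ we prove a substitute for monotonicity: any thinner beam deflects, at every point, at least as much as one obtained by cutting two notches.

Section 2 removes the restrictions $a=0$ and $f\le0$ from the characterization of extremal thicknesses for the simply supported beam. Section 3 contains the main theorem. In Section 4 we pass from extremality to the value of (P). For $M=+\infty$ and $f<0$ a.e., we determine there the exact cost of a small lower bound $a$. The uniform load is worked out in Section 5. To our knowledge, Theorem 3.3(b), Theorem 3.4 and the expansion in Theorem 4.5 are new.

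## 2 The Simply Supported Beam

Throughout the paper we write
$$\ell=\frac1{bu^3},\qquad w=-y,\qquad\text{so that}\quad -w''=\ell g,\quad g''=f .$$
Integrals without limits are taken over $]0,1[$. The letters $c,C$ denote positive constants.

**Definition 2.1** (a) An admissible $u$ is *extremal* for (P) iff it is the only admissible $\tilde u$ with $\tilde u\le u$. It is *locally extremal* iff, for some $\varepsilon\in\,]0,1[$, it is the only admissible $\tilde u$ with $(1-\varepsilon)u\le\tilde u\le u$.

(b) An admissible $f$ is *extremal* for $(D_u)$ iff it is the only admissible $\tilde f$ with $\tilde f\le f$.

Global minimizers of (P) are extremal, and local minimizers in the norm of $L^\infty$ are locally extremal. If $u\equiv a$ is admissible, it is trivially extremal, so we leave this case aside.

**Theorem 2.2** *Consider the conditions (1.2), with $f\in L^1(0,1)$ of arbitrary sign. For an admissible $u\not\equiv a$ the following are equivalent:*

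*(i) $u$ is extremal;*

*(ii) $u$ is locally extremal;*

*(iii) $\max w=r$, and $u=a$ a.e. on $\{g\le0\}$.*

*If $f\le0$, $f\not\equiv0$, they hold iff $f$ is extremal for $(D_u)$.*

**Proof.** The moment $g$ does not depend on $u$. We have $w(x)=\int K(x,t)\ell(t)g(t)\,dt$, where $K>0$ is the Dirichlet Green function of $-d^2/dx^2$.

Clearly (i) implies (ii). Put $u_\varepsilon=\max\{a,(1-\varepsilon)u\}$. If $\max w<r$, then $u_\varepsilon\ne u$ is admissible for small $\varepsilon$. Moreover, replacing $u$ by $u_\varepsilon$ on $\{g\le0\}$ never increases $w$. Thus (ii) implies (iii).

Assume (iii), and let $a\le\tilde u\le u$, $\tilde u\neq u$. The two thicknesses differ only where $g>0$. Hence $\tilde w>w$ in $]0,1[$, and $\tilde u$ is not admissible. This gives (i).

Finally, let $f\le0$, $f\not\equiv0$. Then $g>0$ and $w>0$ in $]0,1[$, so (iii) reduces to $\max w=r$. If $\max w<r$, a multiple $kf$ with $k>1$ is admissible for $(D_u)$. If $\max w=r$, any further downward load increases $w$ at every interior point and violates the constraint. $\square$

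## 3 The Clamped Beam

From now on we impose (1.2') and assume that $f\le0$, $f\not\equiv0$. The boundary conditions are equivalent to

$$\int\ell g p=0\qquad\text{for all affine }p. \tag{3.1}$$

Since $\ell>0$ a.e., (3.1) and $g''=f$ determine $g$ uniquely.

We call $m(x)=p(x)-\lambda(x-z)_+$ a *tent*, where $p$ is affine, $\lambda\ge0$ and $z\in\,]0,1[$. It is a moment in equilibrium with a downward point load $\lambda=\lambda(m)$ at its *apex* $z$. Integration by parts gives

$$\int\ell g m=\lambda(m)\,w(z). \tag{3.2}$$

Let
$$T=\{\xi=(\xi_1,\xi_2):\ 0<\xi_1<\xi_2<1,\ f\not\equiv0\text{ in }]\xi_1,\xi_2[\,\}.$$
This set is open. For $\xi\in T$, define $g_\xi$ by $g_\xi''=f$ and $g_\xi(\xi_1)=g_\xi(\xi_2)=0$. It is concave and of class $C^1$, positive between its two zeros and negative outside, and both zeros are simple.

The first lemma refines [10, Theorem 3.1].

**Lemma 3.1** *(a) A continuous concave $h\not\equiv0$ with $\int\ell hp=0$ for all affine $p$ has exactly two zeros in $[0,1]$, both interior. It is positive between them and negative outside. In particular, $g=g_\xi$ for some $\xi\in T$.*

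*(b) In $]0,1[$, the function $w$ is positive and has a single critical point $z$. This point is its maximum point, it lies in $]\xi_1,\xi_2[$, and*
$$\int_0^z\ell g=\int_z^1\ell g=0. \tag{3.3}$$

*(c) The load $f$ is extremal for $(D_u)$ iff $\max w=r$.*

**Proof.** (a) Since $\int\ell h=0$, the set $\{h>0\}$ is a nonempty interval, with end points $\xi_1<\xi_2$. By concavity, $h<0$ outside its closure. If $\xi_1=0$, then $(\xi_2-x)h\ge0$, which contradicts the orthogonality. The case $\xi_2=1$ is excluded in the same way.

(b) The derivative $w'$ increases strictly from $0$ on $[0,\xi_1]$, decreases strictly on $[\xi_1,\xi_2]$, and increases strictly to $0$ on $[\xi_2,1]$. All assertions follow from this.

(c) By (b), the last paragraph of the proof of Theorem 2.2 applies. $\square$

The next lemma is the source of the difference between the two kinds of support.

**Lemma 3.2** *Let $\xi\in T$ and $z\in\,]\xi_1,\xi_2[$. Let $m^0$ be a nonzero tent with apex $z$ that vanishes at $\xi_1$ and $\xi_2$. Let $\ell>0$ a.e. be any measurable function such that $\ell g_\xi$ is integrable and (3.3) holds for $g=g_\xi$. Then $\int\ell m^0>0$.*

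**Proof.** On $[0,z]$, the quotient $g(x)/(x-\xi_1)$ is a difference quotient of a concave $C^1$ function. It is continuous, nonincreasing and positive. Hence $\rho=m^0/g$ is continuous and nondecreasing on $[0,z]$. Similarly, $\rho$ is continuous and nonincreasing on $[z,1]$. By (3.3),
$$\int\ell m^0=\int_0^z\big(\rho-\rho(\xi_1)\big)\ell g+\int_z^1\big(\rho-\rho(\xi_2)\big)\ell g,$$
and both integrands are nonnegative. If the sum were zero, $\rho$ would be constant on $[0,1]$. This is impossible, because $g$ is $C^1$ and $m^0$ has a corner. $\square$

Fix a thickness $u$. For $x\in\,]0,1[$, let $m_x$ be the tent with apex $x$ and $\lambda=1$ that satisfies $\int\ell m_xp=0$ for all affine $p$. It is the moment of the clamped beam under a unit load at $x$. It is bounded uniformly in $x$ and depends continuously on $x$ in the supremum norm. With $z$ as in Lemma 3.1, we set

$$N_u=\{x\in\,]0,1[\,:\ g(x)\,m_z(x)<0\}.$$

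By Lemma 3.1(a), $m_z$ has zeros $\eta_1<z<\eta_2$. So $N_u$ is the union of the open intervals between $\xi_i$ and $\eta_i$, $i=1,2$. Since $\int\ell m_z=0$, Lemma 3.2 gives $(\eta_1,\eta_2)\ne(\xi_1,\xi_2)$. **Thus $N_u$ is a nonempty open set for every thickness $u$.**

We also need a perturbation formula. Let $\tilde u\le u$ be a thickness, and write $\tilde\ell=\ell+\delta$ with $\delta\ge0$. Then $\tilde g=g+p$ with $p$ affine, and (3.1) gives $\int\tilde\ell p^2=-\int\delta gp$. All norms on the affine functions are equivalent, so

$$\|p\|_\infty\le C\int\delta|g|, \tag{3.4}$$

where $C$ depends only on $u$. Applying (3.2) to both beams and using $\int\ell pm_x=0$, we obtain

$$\tilde w(x)-w(x)=\int\delta\,(g+p)\,m_x . \tag{3.5}$$

In particular, $\tilde w\to w$ uniformly as $\delta\to0$ in $L^1$.

Let $a>0$ and $u\ge a$. A *notching* of $u$ is a thickness $u_J$ that equals $a$ on $J$ and $u$ elsewhere, where $J$ is a union of at most two intervals. The notchings of $u$ depend on four real parameters.

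**Theorem 3.3** *(a) Let $u$ be any thickness, and let $E\subset N_u$ have positive measure. Let $u_t$ equal $(1+t)^{-1/3}u$ on $E$ and $u$ elsewhere. Then $\max w_t<\max w$ for all small $t>0$.*

*(b) Let $0<a\le\tilde u\le u$. Then some notching $u_J$ of $u$ has the same moment as $\tilde u$ and satisfies $w_J\le\tilde w$ in $[0,1]$.*

**Proof.** (a) Here $\delta=t\ell\chi_E$. By (3.4) and (3.5),
$$w_t(x)=w(x)+t\int_E\ell gm_x+O(t^2),$$
uniformly in $x$. The integral is negative at $x=z$, hence at most $-c$ in a neighborhood of $z$. Outside this neighborhood, $w$ stays below its maximum by a fixed amount. The assertion follows.

(b) Let $\zeta_1<\zeta_2$ be the zeros of $\tilde g$, and let $L=1/(ba^3)$. Then $\ell\le\tilde\ell\le L$. Put
$$\kappa_+=\max\{\ell\tilde g,L\tilde g\},\qquad D=(L-\ell)|\tilde g|,\qquad\varphi=\kappa_+-\tilde\ell\tilde g,$$
so that $0\le\varphi\le D$. We claim that there is an interval $I$ with

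$$\int(D\chi_I-\varphi)\,p=0\qquad\text{for all affine }p. \tag{3.6}$$

This is a simple case of Markov's $L$-moment problem [6], and we include the argument. If $\varphi=0$, take $I$ empty. Otherwise consider the intervals
$$I_t=\Big\{x:\ t<\int_0^xD<t+\int\varphi\Big\},\qquad0\le t\le\int D-\int\varphi .$$
Each function $D\chi_{I_t}-\varphi$ has mean zero, and its first moment is continuous in $t$. For $t=0$ the function is nonnegative up to some point and nonpositive afterwards, so its first moment is $\le0$. For the largest $t$ the signs are reversed. The intermediate value theorem yields (3.6).

Let $J$ be the symmetric difference of $I$ and $]\zeta_1,\zeta_2[$. Distinguishing the two signs of $\tilde g$, we see that $\ell_J\tilde g=\kappa_+-D\chi_I$. Hence
$$\tilde\ell\tilde g-\ell_J\tilde g=D\chi_I-\varphi .$$
By (3.6) and (3.1), $\tilde g$ is the moment of $u_J$.

Therefore $v=\tilde w-w_J$ satisfies $-v''=D\chi_I-\varphi$. It is convex on each side of $I$, and $v=v'=0$ at $0$ and at $1$. So $v\ge0$ outside $I$ and at the end points of $I$. Since $v$ is concave on $I$, it is nonnegative there as well. $\square$

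We can now prove the main result.

**Theorem 3.4** *Let the beam be clamped, let $f\le0$, $f\not\equiv0$, and let $u\not\equiv a$ be admissible for (P).*

*(a) $u$ is locally extremal for (P) iff $f$ is extremal for $(D_u)$ and $u=a$ a.e. on $N_u$.*

*(b) If $a>0$, then $u$ is extremal for (P) iff, for every notching $u_J\ne u$, the load $f$ is not admissible for $(D_{u_J})$.*

*(c) If $a=0$, then $u$ is not locally extremal. In particular, (P) has no extremal control and no local or global minimizer.*

**Proof.** (a) Let $u$ be locally extremal. If $\max w<r$, then $\max\{a,(1-\varepsilon)u\}\ne u$ is admissible for small $\varepsilon$, by (3.5). So $\max w=r$, and $f$ is extremal by Lemma 3.1(c).

If $u>a$ on a part of $N_u$ of positive measure, choose $E\subset N_u$ of positive measure with $\inf_Eu>a$. By Theorem 3.3(a), $u_t$ is admissible for all small $t>0$. This contradicts local extremality.

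Conversely, assume that $w(z)=r$ and that $u=a$ a.e. on $N_u$. Since $N_u$ has positive measure, we have $a>0$, and $\ell$ is bounded. Let $\tilde u\ne u$ satisfy $\max\{a,(1-\varepsilon)u\}\le\tilde u\le u$. Then $\delta\not\equiv0$, $\delta=0$ a.e. on $N_u$, and $\|\delta\|_\infty\le C\varepsilon$ for $\varepsilon\le1/2$.

Put $\sigma=|g|+|m_z|$ and $\varphi=\delta\sigma$. By (3.4) and (3.5),

$$\tilde w(z)-r\ \ge\ \int\delta\,|gm_z|-C\Big(\int\varphi\Big)^2 . \tag{3.7}$$

Let $d(x)$ be the distance from $x$ to $\{\xi_1,\xi_2,\eta_1,\eta_2\}$. The zeros of $g$ and of $m_z$ are simple, so
$$|gm_z|\ge\tfrac12\sigma\min\{|g|,|m_z|\}\ge c\,\sigma d .$$
The set $\{d<t\}$ has measure at most $8t$. For $t=\int\varphi\,/(16\|\varphi\|_\infty)$, it therefore carries at most half of $\int\varphi$. Hence
$$\int\delta|gm_z|\ \ge\ c\int\varphi d\ \ge\ \frac{c}{32\|\varphi\|_\infty}\Big(\int\varphi\Big)^2 .$$
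We have $\|\varphi\|_\infty\le C\varepsilon$ and $\int\varphi>0$. So the right-hand side of (3.7) is positive once $\varepsilon$ is below a threshold that does not depend on $\tilde u$. Then $\tilde u$ is not admissible, and $u$ is locally extremal.

(b) The load $f$ is admissible for $(D_{u_J})$ iff $u_J$ is admissible for (P). So the condition is necessary.

Assume that it holds. Then $w(z)=r$, since otherwise a sufficiently short notch that changes $u$ would be admissible, by (3.5). Let $\tilde u\le u$ be admissible. The notching given by Theorem 3.3(b) is admissible, so it equals $u$. Hence $\tilde g=g$.

Let $m^0$ be the tent with $\lambda=1$, apex $z$ and zeros $\xi_1,\xi_2$. By (3.2),
$$0\ge\tilde w(z)-w(z)=\int\delta\,gm^0 .$$
Since $gm^0>0$ a.e., we get $\delta=0$, that is, $\tilde u=u$.

(c) This follows from (a), because $u>0$ a.e. and $N_u$ has positive measure. $\square$

**Remarks:** 1) Part (a) has the same form as Theorem 2.2. For the simply supported beam with $f\le0$, $f\not\equiv0$, both moments are positive, so the analogue of $N_u$ is empty. For the clamped beam we do not claim that local extremality implies extremality.

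2) The variations used for (c) multiply $u$ by factors close to $1$. Thus (c) also holds in the class $u^{-3}\in L^2$ used in [10]. With $a=0$, no iterate of [10, Algorithm 3.2] is extremal in the sense of Definition 2.1.

3) For constant $u$ and $f$, the zeros of $g$ are $\frac12\pm\frac{\sqrt3}6$, and those of $m_z$ are $\frac14$ and $\frac34$. Removing a little material from $]\frac12-\frac{\sqrt3}6,\frac14[$ lowers the largest deflection.

## 4 The Minimal Weight

We now use the auxiliary point load as a dual variable for the value of (P). Let
$$\psi(t)=\inf\Big\{v+\frac t{3v^3}:\ v>0,\ a\le v\le M\Big\},$$
which is nondecreasing in $t$. Let $u$ be admissible with moment $g_\xi$, and let $m$ be a tent. Then (3.2) gives

$$\int u\ \ge\ \int\Big(u+\frac{g_\xi m}{3u^3}\Big)-\frac{br}3\lambda(m)\ \ge\ \int\psi(g_\xi m)-\frac{br}3\lambda(m). \tag{4.1}$$

**Theorem 4.1** *Let $0<a<M<+\infty$, and assume that (P) has an admissible control. Then*
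$$\min(P)=\min_{\xi\in T}\ \sup_{m\ \mathrm{tent}}\Big\{\int\psi(g_\xi m)-\frac{br}3\lambda(m)\Big\}.$$

**Proof.** The set $X=\{\ell:\ (bM^3)^{-1}\le\ell\le(ba^3)^{-1}\}$ is convex and weakly compact in $L^2$. The weight $\int(b\ell)^{-1/3}$ is convex and weakly lower semicontinuous on $X$. If $\ell_k\to\ell$ weakly, the coefficients of the $2\times2$ system (3.1) converge. Hence $g_k\to g$ uniformly and $w_k\to w$ pointwise. So (P) has a minimizer (compare [11]).

Fix $\xi\in T$. Let $Y$ be the cone of concave Lipschitz functions on $[0,1]$, and put $\lambda(m)=m'(0+)-m'(1-)$ for $m\in Y$. Define
$$\Lambda(\ell,m)=\int(b\ell)^{-1/3}+\frac b3\Big(\int\ell g_\xi m-r\lambda(m)\Big).$$
If (3.1) fails for $g_\xi$, then $\sup_Y\Lambda(\ell,\cdot)=+\infty$, because $Y$ contains the affine functions. If (3.1) holds, the bracket equals $\int(w-r)\,d\mu$ with $\mu=-m''\ge0$. Thus $\sup_Y\Lambda(\ell,\cdot)$ is the weight if $\ell$ is admissible with moment $g_\xi$, and it is $+\infty$ otherwise.

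Fan's minimax theorem [3] states that $\min_X\sup_Y\Lambda=\sup_Y\min_X\Lambda$ whenever $X$ is compact and convex, $Y$ is convex, and $\Lambda$ is convex and lower semicontinuous on $X$ and concave on $Y$. Here
$$\min_X\Lambda(\cdot,m)=\int\psi(g_\xi m)-\frac{br}3\lambda(m).$$

It remains to replace $Y$ by the tents. For $m\in Y$, put
$$\hat m(x)=\min\{m(\xi_1)+m'(0+)(x-\xi_1),\ m(\xi_2)+m'(1-)(x-\xi_2)\}.$$
This is a tent with $\lambda(\hat m)=\lambda(m)$. By concavity, $\hat m\ge m$ on $[\xi_1,\xi_2]$ and $\hat m\le m$ outside. Hence $\psi(g_\xi\hat m)\ge\psi(g_\xi m)$. Taking the minimum over $\xi$ finishes the proof. $\square$

For the rest of the paper, let $M=+\infty$, and let $V(a)$ be the infimum of (P). By Theorem 3.4(c), $V(0)$ is not attained. We have

$$\psi(t)\ge\tfrac43t^{1/4}\quad(t\ge0),\qquad\psi(t)\ge\frac t{3a^3}\quad(t<0,\ a>0). \tag{4.2}$$

For $\eta_1\le\eta_2$ and $s=(s_1,s_2)\in[0,\infty[^2$, set
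$$m_{\eta,s}(x)=\min\{s_1(x-\eta_1),\,s_2(\eta_2-x)\},\qquad G(\xi,\eta,s)=\frac43\int(g_\xi m_{\eta,s})_+^{1/4}.$$
Note that $g_\xi m_{\xi,s}\ge0$. Define

$$W(\xi)=\max_s\Big\{G(\xi,\xi,s)-\frac{br}3(s_1+s_2)\Big\}. \tag{4.3}$$

By (4.1) and (4.2), every admissible $u$ with moment $g_\xi$ satisfies $\int u\ge W(\xi)$. Maximizing first over $s_1+s_2$, we get

$$W(\xi)=(br)^{-1/3}H(\xi)^{4/3},\qquad H(\xi)=\max_{0\le t\le1}\int\big(g_\xi\,m_{\xi,(t,1-t)}\big)^{1/4}. \tag{4.4}$$

For $\xi\in T$, the contribution of $[\xi_1,\xi_2]$ to $G(\xi,\xi,s)$ is concave and nondecreasing in $s$. The two outer intervals contribute positive multiples of $s_1^{1/4}$ and $s_2^{1/4}$. Hence the maximizer $s(\xi)$ in (4.3) is unique, has positive components, and depends continuously on $\xi$.

**Lemma 4.2** *$G$ is of class $C^1$ for $\xi\in T$, $0<\eta_1<\eta_2<1$ and $s_1,s_2>0$. Its derivatives are obtained by differentiating under the integral sign on the set $\{g_\xi m_{\eta,s}>0\}$.*

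**Proof.** Differentiating $g_\xi(\xi_j)=0$, we find $\partial g_\xi/\partial\xi_i=-g_\xi'(\xi_i)e_i$, where $e_i$ is affine and $e_i(\xi_j)=\delta_{ij}$.

For $\varepsilon>0$, replace $(g_\xi m_{\eta,s})_+$ by $\varepsilon+(g_\xi m_{\eta,s})_+$. The integrand is then locally Lipschitz in the parameters, uniformly in $x$. At each parameter value it is differentiable for a.e. $x$. So we may differentiate under the integral sign.

The differentiated integrand is bounded by $C(|g_\xi|^{-3/4}+|m_{\eta,s}|^{-3/4})$. Since all zeros are simple, it is bounded in $L^{5/4}$, uniformly in $\varepsilon\ge0$ and locally uniformly in the parameters. At each $(\varepsilon,\xi,\eta,s)$ with $\varepsilon\ge0$, it is continuous in these variables for a.e. $x$. By Vitali's theorem, its integral is jointly continuous up to $\varepsilon=0$. Letting $\varepsilon\to0$ gives the assertion. $\square$

For $\xi\in T$, let $s=s(\xi)$, and let $z\in\,]\xi_1,\xi_2[$ be the apex of $m_{\xi,s}$. Put
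$$u_\xi=(g_\xi m_{\xi,s})^{1/4},\qquad\kappa=\frac{g_\xi}{bu_\xi^3},\qquad\theta_1=-\int_0^z\kappa,\qquad\theta_2=-\int_z^1\kappa .$$
Near $\xi_i$, the function $u_\xi$ is comparable to $|x-\xi_i|^{1/2}$, and $|\kappa|$ is comparable to $|x-\xi_i|^{-1/2}$. Away from these points, $u_\xi$ is bounded below.

Stationarity in (4.3) reads

$$\int_0^z(x-\xi_1)\kappa=\int_z^1(\xi_2-x)\kappa=r. \tag{4.5}$$

Since $u_\xi=b\kappa m_{\xi,s}$, it follows that

$$\int_0^zu_\xi=brs_1,\qquad\int_z^1u_\xi=brs_2,\qquad W(\xi)=\int u_\xi. \tag{4.6}$$

Mechanically, $u_\xi$ is a beam with hinges at $\xi_1$ and $\xi_2$, where the slope jumps by $\theta_1$ and $\theta_2$. At the point $(\xi,\xi,s(\xi))$, Lemma 4.2 gives

$$\frac{\partial G}{\partial\eta_1}=\frac b3s_1\theta_1,\qquad\frac{\partial G}{\partial\eta_2}=-\frac b3s_2\theta_2,\qquad\frac{\partial G}{\partial\xi_i}=-\frac{g_\xi'(\xi_i)}3\int\frac{m_{\xi,s}\,e_i}{u_\xi^3}. \tag{4.7}$$

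Finally, set $\gamma_i=|g_\xi'(\xi_i)|$ and $\tau_i=\operatorname{sign}(\theta_i)\,(2b|\theta_i|/\gamma_i)^{1/2}$, and define

$$\Gamma(\xi)=\frac{2b}9\sum_{i=1}^2s_i\theta_i\tau_i=\frac{(2b)^{3/2}}9\sum_{i=1}^2\frac{s_i|\theta_i|^{3/2}}{\gamma_i^{1/2}}. \tag{4.8}$$

By (4.7), $\Gamma$ is continuous on $T$.

**Proposition 4.3** *For every $\xi\in T$ we have $V(a)\le W(\xi)+\Gamma(\xi)a^{3/2}+o(a^{3/2})$ as $a\to0+$.*

**Proof.** We replace each hinge by a short notch, beginning on $]0,z[$. Let $\alpha=a(1+a)$, and fix $A>|\tau_1|$. For $|h|\le Aa^{3/2}$, let $v^h$ equal $\alpha$ between $\xi_1$ and $\xi_1+h$, and $\max\{u_\xi,\alpha\}$ elsewhere. Put $\kappa^h=g_\xi/(b(v^h)^3)$.

Taking the maximum with $\alpha$ changes $u_\xi$ only where $|x-\xi_1|\le Ca^2$. On the notch, $g_\xi(x)=(\gamma_1+o(1))(x-\xi_1)$. Using the behavior of $u_\xi$ and $\kappa$ near $\xi_1$, together with (4.5) and (4.6), we obtain, uniformly in $h$,
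$$\int_0^z\kappa^h=-\theta_1+\frac{\gamma_1h|h|}{2ba^3}+o(1),$$
$$r_1:=\int_0^z(x-\xi_1)\kappa^h=r+\frac{\gamma_1|h|^3}{3ba^3}+o(a^{3/2}),$$
$$\int_0^zv^h=brs_1+O(a^{9/4}).$$

The first integral is continuous in $h$. For small $a$ it has opposite signs at $h=\pm Aa^{3/2}$. Choose $h$ such that it vanishes. Then $h=(\tau_1+o(1))a^{3/2}$, and therefore
$$r_1=r+\tfrac23\theta_1\tau_1a^{3/2}+o(a^{3/2}).$$

Define $u=(r_1/r)^{1/3}v^h$ on $]0,z[$. The factor is $1+O(a^{3/2})$, so $u\ge a$ for small $a$. Moreover,
$$\int_0^z\ell g_\xi=0,\qquad\int_0^z(x-\xi_1)\ell g_\xi=r,\qquad\int_0^zu=brs_1+\frac{2b}9s_1\theta_1\tau_1a^{3/2}+o(a^{3/2}).$$

The reflected construction on $]z,1[$ gives $\int_z^1\ell g_\xi=0$ and $\int_z^1(\xi_2-x)\ell g_\xi=r$, with the corresponding weight. Together, these identities yield (3.1), so $g_\xi$ is the moment of $u$. They also give $w'(z)=0$ and $w(z)=r$. By Lemma 3.1(b), $u$ is admissible. Its weight is as claimed, by (4.6) and (4.8). $\square$

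**Proposition 4.4** *Let $f<0$ a.e. Then the set $T_*$ of minimizers of $W$ on $T$ is nonempty and compact, and every minimizing sequence for $W$ has a subsequence converging to a point of $T_*$. Moreover, $\Gamma>0$ on $T_*$.*

**Proof.** Now $T$ is the open triangle $0<\xi_1<\xi_2<1$. The map $\xi\mapsto g_\xi$ extends continuously to its closure, with a double zero when $\xi_1=\xi_2$, and $|g_\xi'|\le\|f\|_{L^1}$. Hence $H$ is continuous and positive on the closure. For the first assertions it suffices to show that no boundary point minimizes $H$.

Let $\xi=(0,\xi_2)$ with $\xi_2>0$, and let $\xi'=(\varepsilon,\xi_2)$. Then
$$g_{\xi'}=g_\xi-g_\xi(\varepsilon)\frac{\xi_2-x}{\xi_2-\varepsilon},\qquad g_\xi(\varepsilon)\ge c\varepsilon .$$
On $[\varepsilon,1]$, the functions $g_\xi$, $g_{\xi'}$ and $\xi_2-x$ have the same sign, and $|g_\xi|\le C|\xi_2-x|$. So $|g_{\xi'}|\le(1-c\varepsilon)|g_\xi|$ there. Also $|m_{\xi',s}|\le|m_{\xi,s}|$ on $[\varepsilon,1]$. The interval $[0,\varepsilon]$ contributes $O(\varepsilon^{3/2})$ to the integral in (4.4). Thus
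$$H(\xi')\le(1-c\varepsilon)^{1/4}H(\xi)+O(\varepsilon^{3/2})<H(\xi)$$
for small $\varepsilon$. The case $\xi_1<\xi_2=1$ is symmetric.

Next, let $\xi=(x_0,x_0)$. Let $A_1$ and $A_2$ be the integrals of $|(x-x_0)g_\xi|^{1/4}$ over $]0,x_0[$ and $]x_0,1[$. Then $H(\xi)=(A_1^{4/3}+A_2^{4/3})^{3/4}$.

We choose $\xi'=(x_0-\varepsilon_1,x_0+\varepsilon_2)$ with $\varepsilon=\varepsilon_1+\varepsilon_2>0$ small. If $0<x_0<1$, we take the zeros of $g_\xi$ plus a small positive constant. If $x_0=0$, we take $\varepsilon_1=0$, and if $x_0=1$, we take $\varepsilon_2=0$.

In each case $|g_{\xi'}|\le|g_\xi|$ outside $[\xi_1',\xi_2']$. On the $i$-th outer interval, $|m_{\xi',s}|\le(1-\varepsilon_i)|m_{\xi,s}|$. Hence
$$H(\xi')\le\big((1-\varepsilon_1)^{1/3}A_1^{4/3}+(1-\varepsilon_2)^{1/3}A_2^{4/3}\big)^{3/4}+O(\varepsilon^{3/2}).$$
Since $A_i>0$ whenever $\varepsilon_i>0$, this is less than $H(\xi)$ for small $\varepsilon$.

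Finally, let $\xi\in T_*$. By Lemma 4.2 and the continuity of $s(\cdot)$, the envelope theorem applies to (4.3) and gives
$$0=\frac{\partial W}{\partial\xi_i}=\frac{\partial G}{\partial\xi_i}+\frac{\partial G}{\partial\eta_i},\qquad i=1,2.$$
This is a hinge condition of the type considered in [7].

Suppose that $\theta_1=\theta_2=0$. Then (4.7) and $e_1+e_2=1$ give $\int u_\xi^{-3}m_{\xi,s}=0$. But $\theta_1=\theta_2=0$ is exactly (3.3) for $\ell=1/(bu_\xi^3)$, so Lemma 3.2 says that this integral is positive. Hence $(\theta_1,\theta_2)\ne(0,0)$, and $\Gamma(\xi)>0$. $\square$

**Theorem 4.5** *Let the beam be clamped, with $M=+\infty$ and $f\le0$, $f\not\equiv0$.*

*(a) $V(0)=\inf_TW$, with $W$ given by (4.4).*

*(b) If $f<0$ a.e., every minimizing sequence for (P) with $a=0$ has a subsequence converging in $L^1$ to $u_\xi$, for some $\xi\in T_*$.*

*(c) If $f<0$ a.e., then*
$$V(a)=V(0)+\Gamma_*a^{3/2}+o(a^{3/2})\quad\text{as }a\to0+,\qquad\Gamma_*=\min_{T_*}\Gamma>0 .$$

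**Proof.** (a) We saw after (4.3) that $V(0)\ge\inf_TW$. The opposite inequality follows from $V(0)\le V(a)$ and Proposition 4.3.

(b) Let $u_k$ be a minimizing sequence, with moments $g_{\xi^k}$. Since $W(\xi^k)\le\int u_k$, we may assume by Proposition 4.4 that $\xi^k\to\xi\in T_*$. Then $u_{\xi^k}\to u_\xi$ uniformly. The first inequality in (4.1), with $m=m_{\xi^k,s(\xi^k)}$, gives
$$\int\Big(u_k+\frac{u_{\xi^k}^4}{3u_k^3}-\frac43u_{\xi^k}\Big)\le\int u_k-W(\xi^k)\to0 .$$
The integrand is nonnegative, so it tends to zero a.e. along a subsequence. For $t>0$, the function $v\mapsto v+t^4/(3v^3)$ is strictly convex, with minimum $4t/3$ at $v=t$. Hence $u_k\to u_\xi$ a.e. along this subsequence. Since also $\int u_k\to\int u_\xi$, Scheffé's lemma gives convergence in $L^1$.

(c) The upper bound is Proposition 4.3, and $\Gamma_*>0$ by Proposition 4.4.

For the lower bound, let $a_k\to0+$. Choose $u_k$ admissible for the bound $a_k$, with $\int u_k\le V(a_k)+a_k^2$ and with moment $g_{\xi^k}$. As in (b), after passing to a subsequence we have $\xi^k\to\xi\in T_*$. Let $s_i,\theta_i,\gamma_i,\tau_i$ refer to $\xi$.

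We apply (4.1) and (4.2) to the tent $m^k=m_{\eta^k,s^k}$, where
$$s^k=s(\xi^k),\qquad\eta^k=\big(\xi_1^k+\tau_1a_k^{3/2},\ \xi_2^k-\tau_2a_k^{3/2}\big).$$
Writing $t_-=\max\{-t,0\}$, we obtain
$$\int u_k\ge G(\xi^k,\eta^k,s^k)-\frac{br}3(s_1^k+s_2^k)-\frac1{3a_k^3}\int(g_{\xi^k}m^k)_- .$$
By Lemma 4.2 and (4.7), the first two terms together equal
$$W(\xi^k)+\frac b3\sum_is_i\theta_i\tau_i\,a_k^{3/2}+o(a_k^{3/2}).$$
The product $g_{\xi^k}m^k$ is negative only between $\xi_i^k$ and $\eta_i^k$. Using $\gamma_i\tau_i^2=2b|\theta_i|$, we find
$$\int(g_{\xi^k}m^k)_-=\frac16\sum_i\gamma_is_i|\tau_i|^3a_k^{9/2}+o(a_k^{9/2})=\frac b3\sum_is_i\theta_i\tau_i\,a_k^{9/2}+o(a_k^{9/2}).$$
Since $W(\xi^k)\ge V(0)$ and $\frac b3-\frac b9=\frac{2b}9$, it follows that
$$V(a_k)\ge V(0)+\Gamma(\xi)a_k^{3/2}+o(a_k^{3/2}).$$
We have $\Gamma(\xi)\ge\Gamma_*$, and the sequence $a_k$ was arbitrary. This proves (c). $\square$

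**Remark:** For fixed hinges, (4.4) is the classical unit-load formula for a statically determinate beam; compare [1]. Theorem 4.5 shows that minimizing it over the hinges gives the exact infimum of (P) for $a=0$. For $f<0$ a.e., every optimal hinged beam has a nonzero jump of slope, and by (4.8) these jumps determine the cost of a positive lower bound.

## 5 An Example

We take $f\equiv-f_0$ with $f_0>0$, and show that $T_*$ is a single point. Let $d=(\xi_2-\xi_1)/2$, $x_0=(\xi_1+\xi_2)/2$ and $\rho=|x-x_0|$. For $t=1/2$, the product in (4.4) equals $\frac{f_0}4(\rho-d)^2(\rho+d)$. Put
$$\Phi_d(R)=\int_0^R|\rho-d|^{1/2}(\rho+d)^{1/4}\,d\rho .$$
This function is strictly convex for $R\ge d$. Therefore
$$H(\xi)\ge(f_0/4)^{1/4}\big(\Phi_d(x_0)+\Phi_d(1-x_0)\big)\ge2(f_0/4)^{1/4}\Phi_d(1/2).$$
The second inequality is strict unless $x_0=1/2$. If $x_0=1/2$, both are equalities, because $t=1/2$ is then optimal by symmetry and concavity.

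It remains to minimize $\Phi_d(1/2)=(2R)^{-7/4}\Phi_1(R)$ over $R=1/(2d)>1$. The derivative has the sign of $E(R)=R\Phi_1'(R)-\frac74\Phi_1(R)$, and
$$E'(R)=\Phi_1'(R)\Big(\frac1{2(R-1)}-\frac1{4(R+1)}\Big)>0 .$$
A minimizer exists by Proposition 4.4, so it is the unique zero of $E$. By Theorem 4.5(b), every minimizing sequence for (P) with $a=0$ converges in $L^1$ to the same symmetric hinged beam.

Numerical evaluation gives $R\approx2.217$, hence $\xi_1=1-\xi_2\approx0.2745$ and
$$V(0)\approx0.1134\,\Big(\frac{f_0}{br}\Big)^{1/3}.$$
For the lightest admissible beam of constant thickness, the coefficient is $384^{-1/3}\approx0.1376$.
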